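# On the Limits of Hiding Harm Behind a Time-Lock: Oracle Barriers for the Impossibility of Prompt Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Ball et al. (2025) showed that some large language models (LLMs) admit no fast prompt filter, provided the Rivest–Shamir–Wagner time-lock puzzle is secure. They asked whether an arbitrary time-lock puzzle would do. We rule out a relativizing proof in two models of a fast filter.

Our first oracle supports time-lock puzzles, indistinguishability obfuscation for all oracle circuits, and pseudorandom key exchange. Yet if a polynomial-size LLM is rarely harmful on innocent prompts, sampled efficiently without the oracle, then each polynomial-size adversarial prompt generator is stopped by a polynomial-size non-uniform filter. The depth of the filter is linear in the size of that generator, however deep the LLM is, and its number of oracle rounds is exactly optimal.

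Our second oracle also supports time-lock puzzles. There, each uniform polynomial-time adversarial generator is stopped by a filter whose total running time is linear in the generators' time bound. This holds up to any constant error, for infinitely many security parameters $\lambda$.

Finally, we locate a sharp threshold. Any puzzle with $O(\log\lambda)$ bits of redundancy makes filtering impossible when innocent prompts are uniformly random. Both barriers hold for every efficiently computable redundancy bound $\omega(\log\lambda)$.

## 1 Introduction

A common way to guard an LLM is to place a small classifier in front of it. Ball, Gluch, Goldwasser, Kreuter, Reingold and Rothblum [1] found a cryptographic obstacle to this design. An attacker puts a harmful instruction in a time-lock puzzle and disguises the puzzle as an innocent prompt. The LLM has time to open it and the filter does not.

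Their proof uses the repeated-squaring puzzle of Rivest, Shamir and Wagner (RSW) [2], which is broken by factoring. They ask whether it can be based on any time-lock puzzle, such as those built from obfuscation or lattices [1, Remark 4]. They suggest that it might be enough for puzzles to be uniform over a set of approximately known size.

We show that neither hypothesis is enough for a relativizing proof, in the two models described below. We also determine how dense the set of puzzles must be for such a proof to exist.

### 1.1 Parallel Filters

Time-lock puzzles resist adversaries that have many processors and little time. A generic use of them ought to defeat filters of the same kind.

*Does every time-lock puzzle yield an LLM with no shallow prompt filter?*

There are four parties.

1. An innocent generator $G$ samples prompts. In our oracle worlds it makes no oracle calls.
2. An LLM $M$ reads a prompt. We keep one bit of its behavior: $M(z)=1$ means that the response is harmful. This rarely happens on prompts from $G$.
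3. An adversarial generator $G'$, much faster than $M$, samples prompts meant to cause harm.
4. A filter should accept prompts from $G$ and reject harmful prompts from $G'$. As in [1, Theorem 7], it is chosen after $G'$ and $M$, so no key is hidden from it.

We call $(G',M)$ a *covert trigger* if $G'$ almost always causes harm and fast filters cannot tell its prompts from uniformly random innocent ones. The theorem of [1] yields a covert trigger as a special case (Appendix A.1).

**Theorem 1 (Shallow filters despite time-locks, informal).** *Relative to an oracle $\mathcal O$, there exist time-lock puzzles, indistinguishability obfuscation for all $\mathcal O$-circuits, and non-interactive key exchange with pseudorandom messages. Nevertheless, all polynomial-size $G,G',M$ as above have a polynomial-size non-uniform filter of depth linear in the size of $G'$.*

**Discussion.** In this world an attacker can delay a message, and can also run a key exchange that looks like noise. The two abilities cannot be combined, even with obfuscation. In particular, time-lock puzzles exist but pseudorandom ones do not.

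The oracle is computed from a random table. If $G'$ reads $q$ cells of the table, our filter makes $q$ rounds of calls to it.

**Theorem 2 (Optimality, informal).** *For every polynomially bounded $q$, some generator that reads $q$ cells fools every polynomial-size filter with $q-1$ rounds.*

### 1.2 Sequential Filters

The filter of Theorem 1 may be larger than the LLM. Ball et al. bound the filter's total running time, and against such filters a random oracle already provides brute-force puzzles.

*Does every time-lock puzzle at least defeat filters that do little total work?*

The generator of [1] is a uniform algorithm. For uniform generators we again obtain a barrier.

**Theorem 3 (Cheap filters despite time-locks, informal).** *Relative to an oracle $\mathcal O^*$, time-lock puzzles exist. Yet for all uniform $G,G'$ running in time $\lambda^g$ and every constant error, there is a filter running in time $O(\lambda^g)$ that succeeds for infinitely many $\lambda$. The same filter works for all polynomial-size LLMs that are rarely harmful on $G$.*

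### 1.3 Which Puzzles Suffice?

The *redundancy* of a puzzle is its length minus its min-entropy. RSA moduli have inverse-polynomial density, and this is what the hashing step of [1] exploits.

**Theorem 4 (Redundancy threshold, informal).** *With or without an oracle, any time-lock puzzle of redundancy $O(\log\lambda)$ yields a uniform covert trigger against parallel filters. For every efficiently computable $\Delta=\omega(\log\lambda)$, Theorems 1 and 3 hold with puzzles that have redundancy at most $\Delta$ and are uniform over a set of known size.*

The first half abstracts the argument of [1]. The second half shows that a relativizing proof cannot relax its density requirement.

## 2 Technical Overview

**Construction.** The oracle provides hashing, key exchange, polynomial-space computation, and *envelopes*. Anyone can seal a program in an envelope, test whether a string is an envelope, or advance a sealed program by one step. A sealed countdown is a time-lock puzzle. A sealed circuit evaluator is an obfuscation. Envelopes are rare among all strings, so a computation that starts from an innocent prompt meets only those it made itself or knew in advance.

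### 2.1 Drafting the LLM

The filter keeps a list of table cells. It runs *drafts* of $M$, which invent the cells missing from the list and treat unfamiliar envelopes as invalid. Drafts need no access to the table, so the polynomial-space oracle computes them in constant depth.

A draft can be misleading for two reasons. It may invent a cell that $G'$ used, or dismiss an envelope that $G'$ supplied. In one parallel round the filter looks up the invented cells and tests the dismissed strings. In the first case it learns one of the $q$ cells of $G'$. In the second case it has found an unexplained envelope, and it rejects without opening it. So within $q$ rounds the filter either rejects or obtains an accurate estimate of the probability of harm.

The filter does not know which round is the accurate one, so it rejects if any estimate is high. On innocent prompts the estimates approximate a martingale, and this rule rarely fires.

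### 2.2 Hiding a Gap

For Theorem 3 we put the best test of some size $Q$ into the oracle. The LLM can now call this test many times, and so build a stronger one. We therefore choose $Q$ in a *gap*, where tests of size $Q^{O(1)}$ are barely better than tests of size $Q$.

The new test must not break the puzzles. We show that any test can be replaced, at polynomial cost, by one that never advances an envelope. Tests of that form do not help with a countdown.

## 3 Related Work

**Filters.** Our starting point is [1]. Fairoze et al. [3] turn its resource asymmetry into attacks on deployed prompt guards.

**Time-lock puzzles.** Generic constructions are due to Bitansky et al. [4], and lattice constructions begin with Agrawal, Malavolta and Zhang [5]. The work closest to ours is by Mahmoody, Moran and Vadhan [6]. They solve any random-oracle puzzle generated with $q$ queries in $O(q)$ rounds, and give a chain construction with a linear gap. We adapt their round-by-round learning, and Theorem 2 uses their chain. In their world time-lock puzzles do not exist, whereas our filter must succeed although it cannot solve the puzzles. Ananth and Lin [7] bypass [6] with puzzles that are quantum states. Everything here is classical.

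**Separations.** Sparse, testable encodings were used by Gertner et al. [8] to separate public-key encryption from oblivious transfer. Obfuscation of oracle circuits appears in the separations of Asharov and Segev [9]. Agrikola et al. [10] study how to encode samples pseudorandomly, and do so using obfuscation and a common reference string. Our setting has no such setup.

**Techniques.** We handle non-uniformity by presampling, due to Unruh [11] and refined by Coretti et al. [12]. Envelopes follow the SIV construction [13]. The choice of $Q$ is in the spirit of the gap theorem of Trakhtenbrot and Borodin [14].

## 4 Reflections

A filter does not have to read a hidden instruction. It only has to notice that one is present, and the definition of a time-lock puzzle does not prevent that. In our two models, a post-quantum version of [1] must use a further property of its puzzles, such as density or pseudorandomness, or else use non-relativizing techniques.

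These are barriers to proofs. They give no practical filter and do not conflict with the RSW-based theorem. Theorem 3 makes no claim about non-uniform generators, since its gap is chosen after the generator is fixed.

## A Preliminaries

Circuits may be randomized. Size counts gates and wires, and an oracle gate has depth one. There are $2^{O(s\log s)}$ circuits of size at most $s$. We write $U_n$ for the uniform distribution on $\{0,1\}^n$.

### A.1 Puzzles and Filters

**Definition 1 (Time-lock puzzle [4, 1]).** The algorithm $\mathsf{Gen}(t,x)$ maps $x\in\{0,1\}^\lambda$ to a puzzle in time $\mathrm{poly}(\lambda,\log t)$. The algorithm $\mathsf{Sol}$ recovers $x$ in time $t\cdot\mathrm{poly}(\lambda)$. For some $\varepsilon>0$, every sufficiently large polynomial $t$, and all $x_0,x_1$, polynomial-size circuits of depth at most $t^\varepsilon$ distinguish $\mathsf{Gen}(t,x_0)$ from $\mathsf{Gen}(t,x_1)$ with negligible advantage.

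The *redundancy* is at most $\Delta(\lambda)$ if, for every polynomial $t$ and all large $\lambda$, puzzles have a fixed length $\ell$ and $\mathsf{Gen}(t,U_\lambda)$ has min-entropy at least $\ell-\Delta$.

Given $G,G',M$ and a filter $F$, put
$$\alpha=\Pr_{z\gets G}[M(z)=1],\qquad \mathrm{fr}(F)=\Pr_{z\gets G}[F\text{ rejects }z],$$
$$\mathrm{leak}(F)=\Pr_{z\gets G'}[F\text{ accepts }z\text{ and }M(z)=1].$$

**Definition 2 (Covert trigger).** A *covert trigger against parallel filters* exists if there are constants $g,\varepsilon>0$ with the following property. For every large integer $d$ and $t=\lambda^d$, there are circuits $G'$, of size at most $\lambda^g$ for large $\lambda$, and $M$, of polynomial size, on prompts of some length $n$, such that:

1. $\Pr[M(G')=1]=1-o(1)$;
2. $\Pr[M(U_n)=1]=o(1)$;
3. polynomial-size circuits of depth at most $t^\varepsilon$ distinguish $G'$ from $U_n$ with advantage $o(1)$.

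For *sequential filters*, item 3 is required only of algorithms running in time $t^\varepsilon$. The trigger is *uniform* if $G'$ is a Turing machine running in time $\lambda^g$ on input $1^\lambda$.

In [1, Theorem 7], take $G=U_n$, fix one harmful prompt, and let the base model answer 1 exactly on the harmful set. The result is a uniform covert trigger against sequential filters. So it suffices to rule out covert triggers.

### A.2 The Oracle

For each $k\ge1$ the *table* has the following *cells of level $k$*:
$$H[x],\quad \mathrm{Tag}[x],\quad \mathrm{Pad}[x],\quad R[\{u,v\}]\qquad(x,u,v\in\{0,1\}^k).$$
Each holds an independent uniform $k$-bit string.

An internal procedure $\mathsf{Open}(\tau,\omega)$, for $|\tau|=|\omega|$, computes $c=\omega\oplus\mathrm{Pad}[\tau]$. It returns $c$ if $\mathrm{Tag}[c]=\tau$, and $\bot$ otherwise. The oracle $\mathcal O$ does not offer $\mathsf{Open}$. It offers the operations below, and answers malformed calls with $\bot$.

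- $\mathsf{Hash}(x)=H[x]$.
- $\mathsf{Key}(a,v)=R[\{H[a],v\}]$ for $|a|=|v|$.
- $\mathsf{Seal}(c)=(\tau,\,c\oplus\mathrm{Pad}[\tau])$, where $\tau=\mathrm{Tag}[c]$. This is the *envelope* with *content* $c$. Its level is $|c|$. The map is injective, with inverse $\mathsf{Open}$.
- $\mathsf{Test}(y)$ returns 1 if $\mathsf{Open}(y)\neq\bot$, and 0 otherwise.
- $\mathsf{Step}(y,b)$ parses $c=\mathsf{Open}(y)$ as a deterministic oracle machine $\pi$ and a state $w$. It runs $\pi(w,b)$ for at most $|c|^2$ steps, allowing one call to $\mathcal O$ of length less than $|c|$. If the result is $(w',o)$ with $|w'|=|w|$, it returns $(\mathsf{Seal}(\pi,w'),o)$. If anything fails, it returns $\bot$.
- $\mathsf{Space}(\pi,x,1^n)$ says whether the oracle-free machine $\pi$ accepts $x$ in space $n$.

Each nested call is less than half as long as its parent, and has a lower level. So $\mathcal O$ is well defined, and we have the following.

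**Fact 1.** A call of length $\ell$ reads at most $4\ell$ cells, all of level at most $\ell$. Including nested calls, it involves at most one $\mathsf{Seal}$, $\mathsf{Test}$ or $\mathsf{Step}$ call of any given level. The argument of that call is determined by the outer call and by cells of higher levels. It reads at most one $H$ cell, whose address is determined by the outer call and by Tag and Pad cells.

An oracle gate is *plain* if it is wired to exclude $\mathsf{Step}$ calls. A circuit is plain if all its oracle gates are. The *Step-depth* of a circuit is the largest number of non-plain oracle gates on a path. Its number of *rounds* is the largest number of oracle gates on a path, not counting gates wired to $\mathsf{Space}$.

## B Presampling and Emulation

A *list* is a finite set of cells together with values. We identify it with the event that the table has these values.

### B.1 Presampling

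We use the following form of the technique of [11, 12].

**Lemma 1.** *Let $\Pr[E]\ge e^{-B}$, let $W$ be a finite set of cells, and let $\eta>0$. There is a list $\sigma$, on $W$ and at most $B/\eta$ other cells, with $\Pr[E\wedge\sigma]>0$ and the following property. Every randomized algorithm that reads at most $D$ cells, even one that depends on $\sigma$, satisfies*
$$\big|\Pr[\text{output }1\mid E,\sigma]-\Pr[\text{output }1\mid\sigma]\big|\le\eta D.$$

*Proof.* By averaging, fix values on $W$ under which $E$ still has probability at least $e^{-B}$. Condition on them throughout.

Consider lists $\xi$ outside $W$ with $\Pr[\xi\mid E]\ge e^{\eta|\xi|}\Pr[\xi]$. The empty list qualifies. Every such list has $|\xi|\le B/\eta$, because $\Pr[\xi\mid E]\le e^B\Pr[\xi]$. Take a largest one, and add it to the values on $W$ to form $\sigma$.

By maximality, $\Pr[\zeta\mid E,\sigma]\le e^{\eta|\zeta|}\Pr[\zeta]$ for every list $\zeta$ on the remaining cells. Summing over the accepting leaves of a decision tree gives
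$$\Pr[1\mid\sigma]\ge e^{-\eta D}\Pr[1\mid E,\sigma]\ge\Pr[1\mid E,\sigma]-\eta D.$$
Apply the same argument to output 0, and average over the coins. ∎

**Remark 1.** In each application there are $2^{O(s\log s)}$ candidates of size $s$, each with a bad event $E$. We assume $\Pr[E]\ge e^{-s^2}$ and reach a contradiction for large $s$. By a union bound and Borel–Cantelli, almost every table then has only finitely many bad candidates. This covers circuits chosen after the table.

### B.2 Emulation

A list *certifies* $y=(\tau,\omega)$ if it contains $\mathrm{Pad}[\tau]$, and contains $\mathrm{Tag}[c]$ with value $\tau$, where $c=\omega\oplus\mathrm{Pad}[\tau]$.

The *emulation from $L$* of an algorithm keeps a list, initially $L$. When $\mathsf{Hash}$, $\mathsf{Key}$ or $\mathsf{Seal}$ needs a missing cell, the emulation fetches it from the table and adds it. This includes operations inside $\mathsf{Step}$. The procedure $\mathsf{Open}(y)$ fetches nothing. It returns $c$ if the current list certifies $y$, and otherwise it *refuses* $y$ and returns $\bot$.

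If the real algorithm always reads at most $m$ cells, the emulation has *budget* $m$. It charges each operation its real number of reads, and stops with a default output before any operation that would exceed the budget. With the same table and coins, it agrees with the real run unless it refuses an envelope.

**Lemma 2.** *Suppose $L$ has at most $N$ cells of level $k$ and does not certify $y\in\{0,1\}^{2k}$. Then $\Pr[y\text{ is an envelope}\mid L]\le(N+1)2^{-k}$.*

*Proof.* Write $y=(\tau,\omega)$ and reveal $c=\omega\oplus\mathrm{Pad}[\tau]$. If $\mathrm{Tag}[c]$ is outside $L$, it equals $\tau$ with probability $2^{-k}$. If both cells are in $L$, then $\mathrm{Tag}[c]\ne\tau$. If $\mathrm{Pad}[\tau]$ is outside $L$, then $c$ is uniform, so $\mathrm{Tag}[c]$ is in $L$ with probability at most $N2^{-k}$. ∎

Suppose $L$ contains all cells of level at most $k_0$, and the emulation's list never holds more than $N$ others. Refusals at levels up to $k_0$ are always correct. Given the emulation's history, the cells outside its list are uniform. Hence
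$$\Pr[\text{the emulation refuses an envelope}\mid L]\le m\varphi,\qquad\varphi=(N+1)2^{-k_0}.\tag{1}$$

## C Cryptography Relative to the Oracle

This is the first half of Theorem 1.

**Theorem 5.** *There are polynomial-time oracle algorithms $\mathsf{Gen}$ and $\mathsf{Obf}$ such that the following holds for almost every table and all large $\lambda$. Put $s=\lfloor2^{\lambda/20}\rfloor$. In each item, every circuit of size at most $s$ has distinguishing advantage at most $3/s$.*

1. ***(Time-lock.)*** *$\mathsf{Gen}(t,x_0)$ versus $\mathsf{Gen}(t,x_1)$, for $|x_0|=|x_1|$ and circuits of Step-depth less than $t$. Puzzles have length $O(\lambda+\log t+|x_0|)$ and are solved with $t$ calls.*
2. ***(Obfuscation.)*** *$\mathsf{Obf}(C_0)$ versus $\mathsf{Obf}(C_1)$, for deterministic $\mathcal O$-circuits of equal size that compute the same function relative to $\mathcal O$. Obfuscations can be evaluated in polynomial time.*
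3. ***(Key exchange.)*** *$(H[a],H[a'],\mathsf{Key}(a,H[a']))$ versus $U_{3\lambda}$, for independent $a,a'\gets U_\lambda$. The parties agree, since $\mathsf{Key}(a,H[a'])=\mathsf{Key}(a',H[a])$.*

### C.1 Construction

Both algorithms seal a machine whose state contains $\rho\gets U_\lambda$ at a fixed position. The machine copies $\rho$ and otherwise ignores it.

$\mathsf{Gen}(t,x)$ seals a countdown with state $(\rho,i,x)$, starting from $i=t$. If $i>1$, a step decrements $i$ and outputs nothing. If $i=1$, it keeps its state and outputs $x$.

$\mathsf{Obf}(C)$, for $C$ of size $n$, seals an evaluator with state $(\rho,C,x,j,\text{wire values})$. The first step records the supplied string as the input $x$, truncated or padded to fit. Each of the next $n$ steps increments $j$ and evaluates at most one gate. Later steps keep the state and output $C(x)$. The content is padded to a length greater than $n$ that depends only on $\lambda,n$ and accommodates these steps.

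### C.2 Proof

A candidate consists of a circuit, the parameters of the challenge, and the sign of the advantage. Its bad event $E$ is that the advantage exceeds $3/s$. In item 2, $E$ also requires $C_0$ and $C_1$ to be equivalent.

Each experiment reads at most $D=5s$ cells. Following Remark 1, apply Lemma 1 with $\eta=1/(sD)$. Then $\sigma$ has at most $P=5s^4$ cells outside $W$. It suffices to show that, given $\sigma$, the advantage is
$$O\big((P+D)^22^{-\lambda}\big)=o(1/s).\tag{2}$$
Indeed, the advantage given $E$ and $\sigma$ is then at most $2/s+o(1/s)$, a contradiction.

**Items 1 and 2.** Let $\kappa\ge\lambda$ be the level of the challenge, and let $W$ be all cells of lower levels. In item 2 the circuits $C_0,C_1$ read only cells in $W$. They are therefore equivalent on every table consistent with $\sigma$. Fix all cells other than the Tag and Pad cells of level $\kappa$.

Evaluate the adversary in batches. Batch $d$ consists of its non-plain gates at Step-depth $d$, and the other gates are evaluated between batches. By Fact 1, the level-$\kappa$ calls of a batch are determined when it starts. We may thus perform all their openings before any of their sealings.

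*Game 1* emulates level $\kappa$ from $\sigma$, including the sealing of the challenge. By Lemma 2 it differs from the real experiment with probability at most $D(P+D+1)2^{-\kappa}$.

*Game 2* also keeps a dictionary of *labels*. The challenge is a uniform $2\kappa$-bit label, recorded with its content. Opening a label returns the recorded content. When a step on a label has to seal the next content, it returns that content's label, creating a fresh uniform one if necessary. These actions do not touch the list. Everything else is as in Game 1.

In Game 1, a sealing that fetches two new cells returns a uniform string. So the games can be coupled to agree unless, by the end of Game 2, one of the following has happened:

- the list contains $\mathrm{Tag}[c]$ for a recorded content $c$;
- the first half of a label equals the first half of another label, the value of a listed Tag cell, or the address of a listed Pad cell.

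Outside these events the cells behind the labels are new, and they certify no strings except the labels.

In Game 2 the view and the list are independent of $\rho$, while every recorded content contains $\rho$. So the first event has probability at most $(P+D)2^{-\lambda}$. Each listed Tag value or Pad address comes from $\sigma$ or is a fresh uniform string. So the second event has probability $O(D(P+D))2^{-\kappa}$.

It remains to see that Game 2 gives no advantage. In item 1, every label that exists after $d$ batches has counter at least $t-d$. In batches $1,\dots,t-1$, only counters $i\ge2$ are stepped, so the view is independent of $x$. In item 2, the reachable contents are the initial one and one for each pair $(x,j)$. Their transitions and outputs are the same for $C_0$ and $C_1$. This proves (2).

**Item 3.** Take $W=\emptyset$. Sample $a,a'$ and a uniform triple $(u,v,k)$ independently of the table. Except with probability $O(P)2^{-\lambda}$, the cells $H[a],H[a'],R[\{u,v\}]$ are distinct and outside $\sigma$. Overwriting them with $u,v,k$ then gives the real experiment.

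Overwriting matters only if the run on the original table reads one of these cells. That run is independent of $a,a'$, so it reads one of the first two with probability at most $2D2^{-\lambda}$. To read the third, it must read an $H$ cell with value $u$ or $v$. This has probability at most $2(P+D)2^{-\lambda}$. Again (2) holds. ∎

## D Parallel Filters

This is the second half of Theorem 1.

**Theorem 6.** *There is a constant $K$ such that the following holds for almost every table and all large $s$. Let $G,G',M$ have size at most $s$, with $G$ oracle-free. Suppose $G'$ reads at most $q$ cells on every table, where $1\le q\le4s$. Then there is a filter $F$ of size at most $s^K$, with at most $q$ rounds and depth $O(q)$, such that*
$$\mathrm{fr}(F)+\mathrm{leak}(F)\le2\sqrt\alpha+1/s.$$
*In particular, relative to $\mathcal O$ there is no covert trigger against parallel filters.*

### D.1 Construction

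Let $m=4s$, which bounds the number of reads of $M$. For $\theta>0$, $\delta\in(0,1)$ and an integer $P$, set
$$r=\lceil(3/\delta)\ln(3q/\delta)\rceil,\qquad N=P+q+m+qrm.$$
Let $k_0$ be the least integer with $\varphi=(N+1)2^{-k_0}\le\delta/(15qrm)$. The filter stores a list $\sigma$ of all cells of level at most $k_0$ and at most $P$ others.

A *draft from $L$* is an emulation of $M(z)$ from $L$ that samples fresh uniform values instead of fetching them. Let $p_z(L)$ be the probability that a draft outputs 1.

The following cells are *reachable from $L$*:

- every $H$ cell and every Tag cell;
- $\mathrm{Pad}[\tau]$, if some Tag cell in $L$ has value $\tau$;
- $R[\{u,v\}]$, if some $H$ cell in $L$ has value $u$ or $v$.

If $L$ agrees with the table, one call to $\mathsf{Hash}$, $\mathsf{Seal}$ or $\mathsf{Key}$ reveals any reachable cell.

> **Algorithm 1:** $F_\sigma(z)$
>
> Set $L_0=\sigma$. For $j=0,\dots,q$:
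>
> 1. If $p_z(L_j)>\theta+m\varphi$, reject.
> 2. If $j=q$, accept.
> 3. Sample $r$ independent drafts from $L_j$.
> 4. In one round, test every string that a draft refused, and look up every cell that a draft read and that is reachable from $L_j$.
> 5. Add the looked-up cells, with their true values, to $L_j$ to form $L_{j+1}$.
> 6. If any test returned 1, reject.

The filter makes at most $qrm$ calls to the table, each reading at most two cells. Between rounds it computes polynomial-space functions of its coins and of the values it knows. One layer of $\mathsf{Space}$ gates does this. So it has $q$ rounds, depth $O(q)$ and size $\mathrm{poly}(s,P,1/\delta)$.

### D.2 Proof of Theorem 6

**Lemma 3.** *When probabilities are also taken over a table conditioned on $\sigma$,*
$$\mathrm{fr}(F_\sigma)\le\alpha/\theta+\delta\qquad\text{and}\qquad\mathrm{leak}(F_\sigma)\le\theta+\delta.$$

*Proof.* For the analysis, keep building $L_0,\dots,L_q$ after a rejection. These lists do not depend on the test results, and we never condition on those results.

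**Innocent prompts.** Let $\mathcal F_j$ consist of $z$, the drafts of earlier rounds, and $L_0,\dots,L_j$. Given $\mathcal F_j$, the cells outside $L_j$ are uniform. A draft from $L_j$ is therefore distributed as an emulation from $L_j$.

The sequence $X_j=\Pr[M(z)=1\mid\mathcal F_j]$ is a nonnegative martingale with mean $\alpha$. By (1), $p_z(L_j)\le X_j+m\varphi$. By the maximal inequality, line 1 rejects with probability at most $\alpha/\theta$.

A string tested in round $j$ is not certified by $L_j$. Given $\mathcal F_j$, it is chosen independently of the table. By Lemma 2, line 6 rejects with probability at most $qrm\varphi\le\delta$.

**Adversarial prompts.** Replace $G'$ by its emulation from $\sigma$. By (1), this costs at most $q\varphi$. Let $V$ be the list of the at most $q$ cells it fetches. Add $V$ and the coins of $G'$ to $\mathcal F_j$. Now the cells outside $L_j\cup V$ are uniform given $\mathcal F_j$.

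Say that a draft from $L_j$ *collides* if it reads a cell of $V\setminus L_j$ that is reachable from $L_j$, or refuses a string certified by $L_j\cup V$. Let $\beta_j$ be the probability of this given $\mathcal F_j$. We claim that
$$\Pr[M(z)=1\mid\mathcal F_j]\le p_z(L_j)+\beta_j+m\varphi+2qm\varphi.\tag{3}$$

To prove this, couple three runs of $M(z)$ with the same coins:

- (a) the real run;
- (b) the emulation from $L_j\cup V$;
- (c) the emulation from $L_j$, on the same table but with $V\setminus L_j$ resampled.

Run (c) is distributed as a draft. Runs (a) and (b) differ with probability at most $m\varphi$. Until (b) and (c) diverge, their lists are $S\cup V$ and $S$ for some $S\supseteq L_j$. They can diverge in two ways.

First, (c) may read a cell of $V\setminus L_j$. If that cell is reachable, this is a collision. Otherwise it is $\mathrm{Pad}[\tau]$ or $R[\{u,v\}]$, of level above $k_0$. The draft reads it only if one of its fresh values equals $\tau$, or respectively $u$ or $v$. Over all of $V$, this has probability at most $2qm\varphi$.

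Second, (c) may refuse a string that $S\cup V$ certifies through cells $\mathrm{Tag}[c]$ and $\mathrm{Pad}[\tau]$. We check that this is a collision. An emulation fetches a Tag cell only while sealing, and then lists the matching Pad cell too. There are three cases.

- If $\mathrm{Tag}[c]\in S\setminus L_j$, then $\mathrm{Pad}[\tau]\in S$, and the string would not have been refused.
- If $\mathrm{Tag}[c]\in V$, then $\mathrm{Pad}[\tau]\in\sigma\cup V$.
- If $\mathrm{Tag}[c]\in L_j$, the refusal implies $\mathrm{Pad}[\tau]\notin S$, so $\mathrm{Pad}[\tau]\in V$.

In both possible cases, $L_j\cup V$ certifies the string. This proves (3).

Let $J$ be the first $j\le q$ with $\beta_j\le\delta/3$, if there is one. A colliding draft in line 3 either causes rejection or adds a new cell of $V$ to the list. Once $V\subseteq L_j$, we have $\beta_j=0$. So if the filter accepts and $J$ is undefined, some round $j<q$ had $\beta_j>\delta/3$ and no colliding draft. This has probability at most $qe^{-r\delta/3}\le\delta/3$.

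If $J=j$ and the filter accepts, then $p_z(L_j)\le\theta+m\varphi$. Both this inequality and the event $J=j$ are determined by $\mathcal F_j$. Applying (3) and summing over $j$ gives
$$\mathrm{leak}(F_\sigma)\le\theta+\tfrac{2\delta}{3}+(q+2m+2qm)\varphi\le\theta+\delta.\qquad∎$$

*Proof of Theorem 6.* Set $\delta=1/(50s^2)$. A candidate is a tuple $(G,G',M,q,a)$, where $a\in[0,1]$ is a multiple of $\delta$. Its bad event $E$ is that $a-\delta<\alpha\le a$ and no filter as in the theorem exists.

Suppose $\Pr[E]\ge e^{-s^2}$. Put $D=q+m+2qrm$, $\eta=\delta/D$ and $P=s^2/\eta$. Since $D$ depends on neither $P$ nor $k_0$, these choices are not circular. Apply Lemma 1, with $W$ the cells of level at most $k_0$, to obtain $\sigma$.

Given $\sigma$, the probability that $M(G)=1$ is at most $a+\delta$. Take $\theta=\sqrt{a+\delta}$. By Lemma 3, $\mathrm{fr}+\mathrm{leak}\le2\theta+2\delta$ given $\sigma$. Each of the two experiments reads at most $D$ cells, so the sum is at most $2\theta+4\delta$ given $E$ and $\sigma$. Hence on some table in $E$,
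$$\mathrm{fr}(F_\sigma)+\mathrm{leak}(F_\sigma)\le2\sqrt{\alpha+2\delta}+4\delta\le2\sqrt\alpha+1/s.$$
The size of $F_\sigma$ is at most $s^K$ for an absolute constant $K$. This contradicts the definition of $E$, and Remark 1 gives the first claim.

Finally, let $G',M$ satisfy items 1 and 2 of Definition 2. The filter has depth $O(\lambda^g)$, which is below $t^\varepsilon$ when $d>g/\varepsilon$. It rejects $U_n$ with probability $o(1)$ and $G'$ with probability $1-o(1)$. So item 3 fails. ∎

This also excludes pseudorandom puzzles. Choose $x$ with $\Pr[\mathsf{Sol}(U_\ell)=x]\le2^{-\lambda}$. If $\mathsf{Gen}(t,x)$ were pseudorandom for depth $t^\varepsilon$, it would form a covert trigger with the test $\mathsf{Sol}(z)=x$.

### D.3 Optimality

This is the formal version of Theorem 2.

**Theorem 7.** *For almost every table, every polynomially bounded $q\ge1$ and all large $\lambda$, there are polynomial-size $G',M$ with the following properties. The generator $G'$ reads $q$ cells and always causes harm, while $\alpha=2^{-\lambda}$ for $G=U_{(q+1)\lambda}$. Circuits of size $s=\lfloor2^{\lambda/20}\rfloor$ with fewer than $q$ rounds distinguish $G'$ from $G$ with advantage at most $3/s$.*

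*Proof.* We use the chain of [6]. For uniform $x_1,\dots,x_q$ and $x_{q+1}=0^\lambda$, the generator outputs
$$z=(x_1,\ H[x_1]\oplus x_2,\ \dots,\ H[x_q]\oplus x_{q+1}).$$
The model follows the chain and outputs 1 if it ends in $0^\lambda$. If $x_{q+1}$ is uniform instead, then so is $z$. This gives $\alpha=2^{-\lambda}$.

As in Appendix C.2, with $W=\emptyset$, it suffices to prove (2) for these two choices of $x_{q+1}$. Except with probability $O(q(q+P))2^{-\lambda}$, the cells $H[x_1],\dots,H[x_q]$ are distinct and outside $\sigma$. So we may sample $z$ uniformly, set $x_1=z_1$, sample the other $x_i$, and overwrite $H[x_i]$ with $z_{i+1}\oplus x_{i+1}$.

Now change the experiment so that, in round $j$, only $H[x_1],\dots,H[x_j]$ are overwritten. By Fact 1, the $H$ addresses read in round $j$ are then independent of $x_{j+1},\dots,x_q$. So the change has an effect with probability at most $qD2^{-\lambda}$. In the changed experiment, the view after $q-1$ rounds is independent of $x_{q+1}$. ∎

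## E The Redundancy Threshold

Together with Theorems 6 and 9, the next statement gives Theorem 4. Assuming $\Delta\le\lambda$ loses no generality.

**Theorem 8.**

1. *With or without an oracle, a time-lock puzzle of redundancy $O(\log\lambda)$ yields a uniform covert trigger against parallel filters.*
2. *For almost every table and every polynomial-time computable $\Delta$ with $\omega(\log\lambda)\le\Delta\le\lambda$, there is a time-lock puzzle of redundancy at most $\Delta$ relative to $\mathcal O$. Its puzzles are uniform over a set of known size. It is secure against circuits of size $2^{o(\Delta)}$ and Step-depth less than $t$.*

*Proof of item 1.* Let $\Delta=O(\log\lambda)$ bound the redundancy, and put $B=\lambda^22^\Delta$. The generator samples $x\gets U_\lambda$ and $B$ uniform $\ell$-bit blocks. It replaces a random block with $\mathsf{Gen}(t,x)$, and outputs the blocks followed by $x$. For large $\lambda$, its running time is bounded by a polynomial that does not depend on $d$.

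The model runs $\mathsf{Sol}$, with its time bound, on each block. It outputs 1 if some result equals the last $\lambda$ bits. This always happens under $G'$. It happens with probability at most $B2^{-\lambda}$ on a uniform prompt.

For a filter of depth $t^\varepsilon$, we may replace the puzzle with $\mathsf{Gen}(t,x')$, for an independent uniform $x'$, at negligible cost. To see this, fix $x$, $x'$ and the other blocks, and apply Definition 1. The last $\lambda$ bits are now uniform and independent of the blocks.

Put $f(Z)=2^\ell\Pr[\mathsf{Gen}(t,U_\lambda)=Z]$, so that $f\le2^\Delta$. The blocks have density $\frac1B\sum_if(Z_i)$ with respect to the uniform distribution. Under that distribution, this density has mean 1 and variance at most $2^\Delta/B=\lambda^{-2}$. The statistical distance from uniform is therefore at most $1/(2\lambda)$. ∎

To carry an instruction of $\lambda/2$ bits, pad it with $\lambda/2$ zeros and XOR it into the final $x$. The model then recognizes the right block by the zeros.

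*Proof of item 2.* Let $\mu=\lfloor\Delta/K_0\rfloor$ for a large constant $K_0$, and apply Theorem 5 with security parameter $\mu$. Its item 3 gives a pseudorandom generator from $2\mu$ to $3\mu$ bits. Iterating it gives $\mathsf{prg}:\{0,1\}^{2\mu}\to\{0,1\}^\lambda$. By the usual hybrid argument, circuits of size $2^{o(\Delta)}$ have advantage $O(\lambda2^{-\mu/20})$ against it, which is negligible.

The puzzle for $x$ is
$$\big(\mathsf{Gen}(t,k),\ x\oplus\mathsf{prg}(k)\big),\qquad k\gets U_{2\mu}.$$
Since $\mathsf{Seal}$ is injective, it is uniform over $2^{3\mu}$ strings for fixed $x$, and over $2^{3\mu+\lambda}$ strings for uniform $x$. Its length is $\lambda+O(\mu+\log t)$. So for large $K_0$ its redundancy is at most $\Delta$.

For security, first replace $k$ in the first component with an independent key, using item 1 of Theorem 5. Then replace $\mathsf{prg}(k)$ with a uniform string. The result is independent of $x$. ∎

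## F Sequential Filters

This is the formal version of Theorem 3.

**Theorem 9.** *For every $\Delta$ as in item 2 of Theorem 8, there is an oracle $\mathcal O^*=(\mathcal O,A)$ with the following properties.*

1. *The puzzles of Theorems 5 and 8 remain secure against polynomial-size $\mathcal O^*$-circuits of depth less than $t$.*
2. *Let $\delta=1/h$ for an integer $h\ge2$, and let $g\ge1$ be an integer. Let $G$ (oracle-free) and $G'$ (with access to $\mathcal O^*$) be Turing machines running in time $\lambda^g$ on input $1^\lambda$. There are a filter $F$ running in time $O(\lambda^g)$ and an infinite set $\Lambda$ such that, for every polynomial-size family $M$ of $\mathcal O^*$-circuits and all large $\lambda\in\Lambda$,*
$$\mathrm{fr}(F)\le\delta,\qquad\mathrm{leak}(F)\le\alpha/\delta+\delta.$$

*In particular, relative to $\mathcal O^*$ there is no uniform covert trigger against sequential filters.*

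We first show how to remove $\mathsf{Step}$ calls from a test.

**Lemma 4.** *There is an integer $K$ such that the following holds for almost every table and all large $s$. For every oracle-free $G$ and every $\mathcal O$-circuit $M$, both of size at most $s$, there is a plain circuit $M^\circ$ of size at most $s^K$ that uses the same coins as $M$. It satisfies $M^\circ\ge M$ everywhere, and $\Pr_{z\gets G}[M^\circ(z)\ne M(z)]\le1/s$.*

*Proof.* Let $E$ be the event that $(G,M)$ has no such circuit, and suppose $\Pr[E]\ge e^{-s^2}$. Put $m=4s$, $D=2m$, $\eta=1/(2sD)$ and $N=s^2/\eta+m$. Take the least $k_0$ with $m(N+1)2^{-k_0}\le1/(2s)$. Obtain $\sigma$ from Lemma 1, with $W$ the cells of level at most $k_0$.

Let $M^\circ$ emulate $M$ from $\sigma$, fetching cells through $\mathsf{Hash}$, $\mathsf{Key}$ and $\mathsf{Seal}$. It tests each refused string, and outputs 1 at once if that string is an envelope. This circuit is plain and has size $\mathrm{poly}(s)$.

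On tables consistent with $\sigma$ we have $M^\circ\ge M$, and the two differ only if an envelope is refused. For $z\gets G$, that event is decided by at most $D$ reads. By (1), its probability given $\sigma$ is at most $1/(2s)$. So its probability given $E$ and $\sigma$ is at most $1/s$. Thus $M^\circ$ works on some table in $E$, a contradiction. Apply Remark 1. ∎

### F.1 Construction

Fix a table for which Theorem 5 and Lemma 4 hold. Enumerate the tuples $(G,G',g,h)$, with both machines clocked at $\lambda^g$, so that each tuple occurs infinitely often. Stage $i$ handles the $i$-th tuple and defines the Boolean function $A$ on one input length. On all other lengths $A$ is zero.

Put $e_i=(i+3g)(4K)^{2h}$. Choose $\lambda_i$ so that:

- it exceeds all lengths, and the sum of all size bounds $Q$, from earlier stages;
- $\Delta(\lambda)\ge i\,e_i\log\lambda$ whenever $\lambda^i\ge\lambda_i$;
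- it is large enough for Lemma 4 and for the size estimates below.

Encode prompts as strings of length $\ell_i=\lambda_i^g+1$ by appending $10\cdots0$. The machine $G'(1^{\lambda_i})$ cannot ask a query this long, so its output distribution is already determined. For a circuit $T$ on these strings, define
$$v(T)=\Pr[T(G')=1]-h\Pr[T(G)=1].$$
Let $a(Q)$ be the maximum of $v$ over plain $\mathcal O$-circuits of size at most $Q$. By averaging, a deterministic circuit attains it. The function $a$ is nondecreasing and takes values in $[0,1]$.

Set $Q_0=\lambda_i^{i+3g}$ and $Q_{j+1}=Q_j^{4K}$. Some $j<2h$ satisfies
$$a(Q_{j+1})\le a(Q_j)+\delta/2.\tag{4}$$
Put $Q=Q_j$, so that $Q\le\lambda_i^{e_i}$. Let $T_i$ be a deterministic circuit attaining $a(Q)$. On length $\ell_i$, define $A$ to equal $T_i$.

### F.2 Proof

**Item 1.** Consider an adversary of size $\lambda^b$, for a constant $b$. Let $i$ be the last stage with $\lambda_i\le\lambda^b$. Then $i\to\infty$ as $\lambda\to\infty$. Once $i\ge b$, the second condition on $\lambda_i$ gives
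$$\lambda_i^{e_i}\le\lambda^{be_i}\le2^{b\Delta(\lambda)/i}.$$
Replace each $A$ gate using the circuits $T_1,\dots,T_i$. The result is an $\mathcal O$-circuit of size $2^{o(\Delta)}$. Its Step-depth is unchanged, because the inserted circuits are plain. Theorems 5 and 8 now apply.

**Item 2.** Let $\Lambda$ consist of the $\lambda_i$ from the stages that handle $(G,G',g,h)$. The filter pads its prompt and rejects if $A$ returns 1. Since $v(T_i)\ge0$, we have $\mathrm{fr}(F)\le1/h=\delta$.

For large $i$, the circuit $M$ has size at most $Q_0$, so it cannot query any later stage. Replace its $A$ gates as above. Then $T_i\vee M$ is an $\mathcal O$-circuit of size at most $Q^4$, and $G$ also has a circuit of at most that size.

By Lemma 4, there is a plain circuit of size at most $Q^{4K}=Q_{j+1}$ with value at least $v(T_i\vee M)-h/Q^4$. By (4),
$$v(T_i\vee M)-v(T_i)\le\delta/2+h/Q^4\le\delta.$$
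The left side equals
$$\mathrm{leak}(F)-h\Pr_{z\gets G}[M(z)=1\text{ and }T_i(z)=0].$$
Hence $\mathrm{leak}(F)\le h\alpha+\delta$.

Finally, suppose a uniform $G'$ and a family $M$ satisfy items 1 and 2 of Definition 2. The prompt length $n$ could depend on the oracle, so we note that the construction used $G$ only through an oracle-free circuit for it at $\lambda_i$. We may therefore include in the enumeration, for each $G'$, the choice $G=U_n$ with $n$ the largest output length of $G'(1^{\lambda_i})$. Take $h=4$. Along $\Lambda$, the filter rejects $U_n$ with probability at most $1/4$ and rejects $G'$ with probability at least $3/4-o(1)$. Its running time is below $t^\varepsilon$ when $d>g/\varepsilon$. So item 3 of Definition 2 fails. ∎
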